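# A Short Proof of Exact Sketch Retrieval from Shortcuts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *sketch retrieval shortcuts (SRSs)* of Akiba and Yano keep only part of the all-distances sketches (ADSs) of a graph. Their main result concerns $n$-vertex graphs with positive edge lengths and independent uniform ranks. It says that a pruned search on the shortcuts recovers the bottom-$k$ ADS of any single vertex exactly, in $O(k^2\log^2 n\log(k\log n))$ expected time and $O(k^2\log^2 n)$ expected space. The published argument first constructs paths of shortcuts by induction, and then sketches an analysis of the search. We give a short, complete proof for the same data structure and algorithm. It needs no path construction: correctness follows from one loop invariant, and both cost bounds follow from one exponential moment. The bounds hold even when the query vertex is chosen after the ranks are drawn.

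**Keywords:** Graph sketching; All-distances sketches; Pruned search; Records

## 1. INTRODUCTION

Neighborhood sizes, closeness centralities and related statistics depend on the distances from a vertex to the whole graph. The *all-distances sketch (ADS)*, due to Cohen [4], summarizes these distances by a small random sample from which such statistics can be estimated. Its bottom-$k$ version [6, 5] has $O(k\log n)$ entries per vertex in expectation.

Even this can exceed the space taken by the graph. Akiba and Yano [1] therefore store a subset of the entries, the *sketch retrieval shortcuts (SRSs)*, and rebuild an ADS on demand by a pruned form of Dijkstra's algorithm [7]. Their main result [1, Lemmas 4.3–4.5] has three parts.

- **Size**: An SRS has $O(k\log n)$ entries in expectation.
- **Exactness**: The search from a vertex returns the ADS of that vertex.
- **Cost**: The search uses $O(k^2\log^2 n\log(k\log n))$ expected time and $O(k^2\log^2 n)$ expected space.

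The only earlier proof we know is theirs. It defines the shortcuts through three mutually recursive families of sets. An induction over the distances in the graph then gives a *reachability property*: every ADS entry is the end of a shortest path of shortcuts that stays inside the ADS [1, Lemma 4.2].

The remaining steps are brief proof sketches, and two things must be added to complete them. Exactness needs a second induction, over the run of the search, to show that wrong vertices and overestimated distances are rejected. The cost bound needs more than the expected sketch sizes quoted in [1], since it involves products and logarithms of sizes that depend on the same ranks.

### 1.1 Contributions

We prove all three parts in the setting of [1]: directed or undirected graphs, arbitrary positive lengths, possibly tied distances, independent uniform ranks, and any $k\ge1$. There are two simplifications.

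First, the reachability property and its induction can be deleted. The analysis of the search, which is needed in any case, uses only the *last* shortcut into each entry, and the definition supplies that shortcut directly. The three families of sets also collapse to a single rule.

Second, the dependence between sketches need not be analyzed. We bound the cost of every query in terms of one number, the largest ADS size $L$, and bound $\mathbb E[2^L]$ by one product. This gives $O(\mu^2\log\mu)$ expected time and $O(\mu^2)$ expected space, even for the most expensive query vertex, where
$$\mu=\sum_{i=1}^n\min\{1,k/i\}=O(k\log n).$$

The tools are classical, and we prove what we use. The last shortcut already appears in the inductive step of [1, Lemma 4.2]. Our invariant is in the style of Dijkstra's [7]. That an ADS contains the $k$ lowest ranks of every neighborhood is explained by Cohen [5, Section 2]. The independence of relative ranks goes back to the theory of records [8] and is noted for ADSs in [5, Lemma 2.2]. Concentration of ADS sizes is known (see, e.g., [2]), and the exponential moment is the standard device of Chernoff bounds [3]. Our contribution is the shorter route through these ideas. The construction algorithms of [1] are separate results and are not treated here.

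**Organization.** Section 2 fixes notation. Section 3 defines ADSs and bounds their sizes. Section 4 defines SRSs and proves the main result, and Section 5 concludes. Appendix A shows that the search can fail when started from several vertices at once.

## 2. PRELIMINARIES

### 2.1 Notations

Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices and positive edge lengths. An undirected edge counts as two directed edges. We write $d(u,v)$ for the distance from $u$ to $v$. When it is finite, we put
$$P(u,v)=\{w\in V\mid d(u,w)+d(w,v)=d(u,v)\}.$$

The *ranks* $r(v)$ are independent and uniform on $[0,1]$. We assume that they are distinct and less than $1$, which holds almost surely. Fix an integer $k\ge1$. A vertex set *blocks* $v$ if it contains at least $k$ vertices of rank less than $r(v)$.

Reading, adding and comparing numbers take constant time. The space used by a query excludes the stored shortcuts and ranks. The symbol $\log$ denotes the binary logarithm.

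### 2.2 Distance Tie-Breaking

As in [1], pairs $(\delta,v)$ are ordered first by $\delta$ and then by vertex ID. For $v$ reachable from $u$, the set of vertices that come before $v$ is
$$N(u,v)=\{w\in V\mid (d(u,w),w)<(d(u,v),v)\}.$$
A set $X$ of pairs also stands for the set of vertices occurring in it, as in "$v\in X$" or "$X$ blocks $v$".

## 3. ALL-DISTANCES SKETCHES

### 3.1 Definition

**Definition 3.1** (ADS [5])**:** *The ADS $\mathcal A(u)$ consists of the pairs $(d(u,v),v)$ such that $v$ is reachable from $u$ and $N(u,v)$ does not block $v$.*

In [1] this condition is written $r(v)<\pi(u,v)$. Here $\pi(u,v)$ is the $k$-th smallest rank in $N(u,v)$, or $1$ if that set has fewer than $k$ vertices.

### 3.2 Size

Let $L=\max_u|\mathcal A(u)|$ and $p_i=\min\{1,k/i\}$, so that $\mu=p_1+\dots+p_n$. Comparison with the harmonic sum gives
$$\max\{3/2,\ \ln n\}\le\mu\le k(1+\ln n).$$

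**Lemma 3.2:** *We have $\mathbb E|\mathcal A(u)|\le\mu$ for every $u$, and $\mathbb E[2^L]\le2^{3\mu}$.*

*Proof.* List the $q\le n$ vertices reachable from $u$ in the order of Section 2.2, which does not depend on the ranks. Let the $i$-th vertex have the $t_i$-th smallest rank among the first $i$. The $q!$ equally likely orders of the ranks correspond bijectively to the sequences $(t_1,\dots,t_q)$ with $1\le t_i\le i$. Hence the $t_i$ are independent and uniform.

The $i$-th vertex lies in $\mathcal A(u)$ exactly when $t_i\le k$, which has probability $p_i$. Thus $\mathbb E|\mathcal A(u)|\le\mu$ and
$$\mathbb E\bigl[2^{|\mathcal A(u)|}\bigr]=\prod_{i=1}^q(1+p_i)\le e^\mu .$$
Summing over $u$ gives $\mathbb E[2^L]\le ne^\mu\le e^{2\mu}\le2^{3\mu}$. $\square$

## 4. SKETCH RETRIEVAL SHORTCUTS

### 4.1 Underlying Idea

An entry is left out of the shortcuts only when an earlier vertex of the same ADS stores a shortcut to it. So once the search has recovered an initial segment of the ADS, the next entry is already in its queue. Anything ahead of that entry in the queue is either a repeated vertex or a vertex that the recovered segment blocks.

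### 4.2 Definition and Properties

**Definition 4.1** (SRS [1])**:** *The SRS $\mathcal B(u)$ consists of the entries $(d(u,v),v)\in\mathcal A(u)$ with $v\ne u$ for which no vertex $w\ne u$ in $\mathcal A(u)\cap P(u,v)$ has $v\in\mathcal B(w)$.*

The recursion is well founded, since a vertex $w\in P(u,v)$ satisfies $d(w,v)<d(u,v)$ exactly when $w\ne u$. For the same reason, it defines the same sets as [1, Definition 4.1]. That definition treats the positive distances in increasing order, and omits an entry when some $w\in\mathcal A(u)\cap P(u,v)$ received a shortcut to $v$ at an earlier stage. "At an earlier stage" just means $w\ne u$.

The definition immediately gives:

$(\ast)$ *For every vertex $v\ne u$ in $\mathcal A(u)$, some $w\in\mathcal A(u)\cap P(u,v)$ has $v\in\mathcal B(w)$.*

Indeed, if no $w\ne u$ qualifies, then $w=u$ does. Since $v\notin\mathcal B(v)$, we have $w\ne v$, and so $d(u,w)<d(u,v)$.

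### 4.3 Retrieving an ADS from SRSs

Algorithm 1 is the retrieval procedure of [1] in our notation. As prescribed there, the rank test on Line 5 is computed from the current set $A$. We call a popped pair *accepted* if it passes Line 5, and *rejected* otherwise.

**Algorithm 1:** Retrieve-ADS$(\mathcal B,u,k)$, from [1].

```
1  A ← ∅
2  Q ← a min-priority queue containing (0, u)
3  while Q is not empty do
4      (δ, v) ← Q.Pop
5      if v ∉ A and A does not block v then
6          add (δ, v) to A
7          for each (δ', w) ∈ 𝓑(v) do Q.Push(δ + δ', w)
8  return A
```

Theorems 4.2 and 4.3 together give the main result of [1].

**Theorem 4.2:** *For every graph with positive edge lengths, every assignment of distinct ranks and every vertex $u$, Retrieve-ADS returns $\mathcal A(u)$.*

*Proof.* Let $a_1<\dots<a_s$ be the entries of $\mathcal A(u)$, so that $a_1=(0,u)$, and put $a_{s+1}=\infty$. We show that the following holds between iterations, starting with $j=0$:

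> For some $j$, we have $A=\{a_1,\dots,a_j\}$, and none of $a_{j+1},\dots,a_s$ has been popped.

If $j<s$, then $a_{j+1}$ is in $Q$: it is the initial pair or, by $(\ast)$, it was pushed when an earlier entry was accepted. So the loop can stop only when $j=s$, and the next popped pair $(\delta,v)$ is always at most $a_{j+1}$.

*Case $(\delta,v)=a_{j+1}$.* The vertices of $A$ lie in $N(u,v)$, which neither contains nor blocks $v$. The pair is accepted, and the invariant holds for $j+1$.

*Case $(\delta,v)<a_{j+1}$.* We show that the pair is rejected, which preserves the invariant. We may assume $v\notin A$. Since $\delta$ is the length of a walk from $u$ to $v$, we have $(d(u,v),v)<a_{j+1}$. Hence $A$ and $\mathcal A(u)$ contain the same vertices of $N(u,v)\cup\{v\}$. In particular $v\notin\mathcal A(u)$, so the $k$ lowest-ranked vertices of $N(u,v)$ exist and block $v$. Each such vertex $y$ lies in $\mathcal A(u)$, because $N(u,y)\subseteq N(u,v)$ has fewer than $k$ ranks below $r(y)$. Thus all $k$ of them lie in $A$, and $A$ blocks $v$.

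Each vertex is accepted at most once, so there are finitely many pushes and the loop stops. $\square$

**Theorem 4.3:** *For positive edge lengths and independent uniform ranks, $\mathbb E|\mathcal B(u)|\le\mu$ for every $u$. The maximum over $u$ of the running time of Retrieve-ADS has expectation*
$$O(\mu^2\log\mu)=O\bigl(k^2\log^2n\log(k\log n)\bigr),$$
*and the maximum of its space has expectation $O(\mu^2)=O(k^2\log^2n)$.*

*Proof.* The first claim follows from $\mathcal B(u)\subseteq\mathcal A(u)$ and Lemma 3.2.

By Theorem 4.2, a query accepts at most $L$ vertices. Each has at most $L-1$ shortcuts, so at most $L^2$ pairs ever enter $Q$. Keep $Q$ in a binary heap, the vertices of $A$ in a balanced search tree, and the $\min\{k,|A|\}$ lowest ranks of $A$ in a max-heap. Every query then takes $O(1+L^2\log L)$ time and $O(L^2)$ space.

Let $f(x)$ be $x^2$ or $x^2\log x$. Then $f$ increases for $x\ge1$. Also $f(x)2^{-x}$ decreases for $x\ge4$, where its logarithmic derivative is at most $2/x+1/(x\ln x)-\ln2<0$. Since $3\mu>4$, the two cases $L\le3\mu$ and $L>3\mu$ give
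$$f(L)\le f(3\mu)\bigl(1+2^{L-3\mu}\bigr).$$
By Lemma 3.2, $\mathbb E f(L)\le2f(3\mu)$. $\square$

**Remark.** The reachability property [1, Lemma 4.2] is now a consequence. Given $v\in\mathcal A(u)$, trace its accepted pair back through the pushes to $(0,u)$. This yields a path of shortcuts from $u$ to $v$, of total length $d(u,v)$, whose vertices were all accepted and so lie in $\mathcal A(u)$.

## 5. CONCLUSIONS

Exact retrieval of the ADS of a vertex rests on the one-step condition $(\ast)$, which is built into the definition of SRSs. One invariant turns this condition into correctness, and one exponential moment bounds the cost of all single-vertex queries together. This proves the size, exactness and cost guarantees of Akiba and Yano without changing their data structure or their algorithm.

## APPENDIX

## A. STARTING FROM SEVERAL VERTICES

Appendix B of [1] states, without proof, that the combined ADS of a vertex set $S$ can be retrieved by placing all of $S$ in the initial queue. We take the combined ADS to be Definition 3.1 applied to the distances $d(S,v)=\min_{u\in S}d(u,v)$. With this meaning the extension fails, because the vertex $w$ in $(\ast)$ need not belong to the combined ADS.

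Let $k=1$ and $V=\{1,2,3,4\}$, with unit-length edges $1\to3$ and $3\to4$. Suppose that $r(4)<r(2)<r(3)<r(1)$, which has probability $1/24$. Then
$$\mathcal B(1)=\{(1,3)\},\qquad \mathcal B(3)=\{(1,4)\},\qquad \mathcal B(2)=\mathcal B(4)=\emptyset .$$
The search from $S=\{1,2\}$ accepts vertices $1$ and $2$, rejects vertex $3$ because $r(2)<r(3)$, and stops. However, vertex $4$ is reachable from $S$ and has the lowest rank, so it belongs to the combined ADS. The single-vertex result is unaffected.
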